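# Sharp conditions for uniqueness in an epidemic model with density-dependent diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an SEIR reaction-diffusion system, in dimension $d\le3$, whose four diffusion coefficients depend on the total population $n$. Colli, Gilardi and Marinoschi proved that bounded weak solutions exist and left their uniqueness open. We show that uniqueness fails, and we characterize its validity in two classes of coefficients. For coefficients $\nu_j\kappa(n)$ with constant mobilities $\nu_j$, and smooth reactions independent of space and time, uniqueness holds for all smooth laws $\kappa$ and all bounded data if and only if the mobilities coincide. Otherwise, a smooth monotone law, uniformly as close to $1$ as we please, produces a continuum of solutions for an open set of two-valued data. For coefficients $\nu_j(x,t)k_j(n)$ with prescribed $C^1$ laws $k_j$, and locally Lipschitz reactions, uniqueness holds for all measurable mobilities between positive bounds and all bounded data if and only if at most one law is nonconstant.

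**AMS (MOS) Subject Classification:** 35A02, 35C06, 35K57, 35K59, 92D30.

## 1. Introduction

People move differently in crowded and in sparsely populated areas, and sick people move differently from healthy ones. The spatial model for COVID-19 proposed in [16] includes both effects: each compartment diffuses with a coefficient equal to its own mobility times the total population. A variant with equal mobilities was analyzed in [3]. Global bounded weak solutions for different mobilities were obtained in [7, 17].

The system considered in [7] is
$$
\begin{aligned}
&\partial_tu_j-\operatorname{div}\bigl(\kappa_j(x,t,n)\nabla u_j\bigr)=f_j&&\text{in }Q:=\Omega\times(0,T),\\
&\partial_{\boldsymbol n}u_j=0&&\text{on }\partial\Omega\times(0,T),\\
&u(0)=u_0&&\text{in }\Omega .
\end{aligned}\tag{1.1}
$$
Here $u=(u_1,\dots,u_4)=(s,e,i,r)$ collects the susceptible, exposed, infected and recovered populations, $n:=\sum_ju_j$, and
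$$
\begin{aligned}
f_1&=-\beta_i\,si-\beta_e\,se+\gamma r,& f_2&=\beta_i\,si+\beta_e\,se-(\sigma+\phi_e)e,\\
f_3&=\sigma e-\phi_ri,& f_4&=\phi_ri+\phi_ee-\gamma r .
\end{aligned}
$$
Uniqueness is proved in [7] in two situations: when the $\kappa_j$ are one and the same function of $n$ alone, and when they do not depend on $n$. The general case is left open. Accordingly, the control of mobility is studied there only for coefficients independent of $n$.

Other known uniqueness results for related systems use a closed equation for a weighted sum of the unknowns [6], or data close to uniformly continuous ones [12]. The cases of merely bounded data and of systems are listed as open directions in [4]. Nonuniqueness is known for systems that are nonlinear in the gradient [15], for the Keller–Segel system with unbounded data [14], and for cross-diffusion systems with drifts and without full parabolicity [5, 8]. In contrast with those examples, (1.1) is diagonal and uniformly parabolic. Each component obeys the maximum principle and is Hölder continuous for $t>0$.

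We prove that uniqueness fails nevertheless. Any difference between constant mobilities suffices for a suitable smooth law (Theorem 2.1). Any two nonconstant laws suffice for suitable mobilities depending on space and time (Theorem 2.2). On the positive side, for locally Lipschitz nonlinearities, uniqueness holds whenever the coefficients that do depend on $n$ coincide (Theorem 2.3). Thus, if arbitrary space-time mobilities are admitted as controls, the control-to-state map is single-valued for all data exactly when at most one compartment reacts to the density.

The idea of deducing nonuniqueness from an unstable self-similar solution is due to Jia and Šverák [11]; see also [1, 14]. We implement it with approximate solutions of high order, as in Grenier [10]. The instability found here is a delayed feedback between two thin layers, located where the gradients of two compartments almost cancel. Theorem 2.2 rests on a different mechanism, in which a travelling front amplifies small differences of density.

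Section 2 contains the assumptions and the statements. Uniqueness is proved in Section 3, and the two nonuniqueness theorems in Sections 4 and 5.

## 2. Statement of the problem and results

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain. We set $H:=L^2(\Omega)$, with norm $\|\cdot\|$, and
$$
V:=H^1(\Omega),\qquad Q_t:=\Omega\times(0,t),\qquad \mathcal W:=H^1(0,T;V^*)\cap L^2(0,T;V)\cap L^\infty(Q).
$$
The following assumptions, which are those of [7], are always in force:

- $\kappa_j:Q\times\mathbb R\to\mathbb R$ are Carathéodory functions lying between two positive constants;
- $\beta_i,\beta_e:Q\times\mathbb R\to\mathbb R$ are bounded nonnegative Carathéodory functions, evaluated at $(x,t,n)$;
- $\gamma\in L^\infty(0,T)$ is nonnegative, and $\sigma,\phi_e,\phi_r$ are positive constants;
- the components of $u_0$ are bounded and nonnegative.

A *solution* is a function $u\in\mathcal W^4$ with nonnegative components such that $u(0)=u_0$ and
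$$
\langle\partial_tu_j,v\rangle+\int_\Omega\kappa_j(n)\nabla u_j\cdot\nabla v=\int_\Omega f_jv\qquad\text{a.e. in }(0,T),\text{ for all }v\in V\text{ and all }j.
$$
Under these assumptions at least one solution exists [7, Section 2]. By a *law* we mean a $C^1$ function on $\mathbb R$ lying between two positive constants.

**Theorem 2.1.** *Let $\nu_1,\dots,\nu_4$ be positive constants, not all equal, and let $\varepsilon>0$. There exist a monotone law $\kappa\in C^\infty(\mathbb R)$ with $|\kappa-1|\le\varepsilon$ and a nonempty open set $\mathcal O\subset(0,\infty)^4\times(0,\infty)^4$ with the following property. Assume that $\kappa_j=\nu_j\kappa(n)$ and that*
$$
\beta_i,\beta_e\text{ are smooth functions of }n\text{ alone, and }\gamma\text{ is constant}.\tag{2.1}
$$
*Let $B\Subset\Omega$ be a ball, let $(u^-,u^+)\in\mathcal O$, and let $u_0=u^-$ in $B$ and $u_0=u^+$ in $\Omega\setminus B$. Then (1.1) has a family of solutions $\{u^\omega\}_{\omega\in\mathbb C}$ such that $u_j^\omega\not\equiv u_j^{\omega'}$ in $Q_t$ for all $\omega\ne\omega'$, all $j$ and all $t\in(0,T]$. The law can be chosen nondecreasing or nonincreasing.*

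**Theorem 2.2.** *Let $k_1,\dots,k_4$ be laws, at least two of which are nonconstant on $(0,\infty)$. There exist measurable functions $\nu_j$ on $Q$, lying between two positive constants, and a positive datum $u_0$, constant on each side of a hyperplane, such that (1.1) with $\kappa_j=\nu_j(x,t)k_j(n)$ has at least two solutions.*

**Theorem 2.3.** *Let $\kappa_j,\beta_i,\beta_e$ be locally Lipschitz continuous in $n$, uniformly in $(x,t)$. Assume that, for some $J\subset\{1,\dots,4\}$, the functions $\kappa_j$ with $j\in J$ coincide and the others do not depend on $n$. Then (1.1) has exactly one solution.*

The three theorems give the following characterizations.

**Corollary 2.4.** *(a) Assume (2.1) and fix positive constants $\nu_j$. Problem (1.1) with $\kappa_j=\nu_j\kappa(n)$ is uniquely solvable for every smooth law $\kappa$ and every $u_0$ if and only if $\nu_1=\dots=\nu_4$.*

*(b) Let $\beta_i,\beta_e$ be as in Theorem 2.3 and fix laws $k_j$. Problem (1.1) with $\kappa_j=\nu_j(x,t)k_j(n)$ is uniquely solvable for all measurable $\nu_j$ between positive constants and every $u_0$ if and only if at most one $k_j$ is nonconstant on $(0,\infty)$.*

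**Remark 2.5.** Theorem 2.2 applies, on a short time interval, to the linear law $k_j(n)=n$ of [16]. It suffices to modify this law outside $[1/2,3]$ and to take $n_1=n_2=1$ and $h$ small in Section 5. The jump of the datum is then arbitrarily small. However, the mobilities in that theorem are discontinuous and have a large contrast, while the law in Theorem 2.1 depends on the mobilities. We do not settle the case of the linear law with different constant mobilities.

The letter $c$ denotes constants that may change from line to line. Both counterexamples use the following lemma.

**Lemma 2.6.** *For every $M_0>0$ there is $T_0\in(0,T]$ with the following property. Let $t_k\downarrow0$, and let $u^k$ be solutions on $(t_k,T)$ with $0\le u^k_j(t_k)\le M_0$ and $u^k(t_k)\to u_0$ in $H^4$. Then $u^k_j\le M_0+1$ for $t\le T_0$. Moreover, there is a solution $u$ of (1.1) such that, along a subsequence, $u^k(t)\rightharpoonup u(t)$ in $H^4$ for every $t\in(0,T_0]$.*

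*Proof.* The bound follows from the maximum principle and $|f|\le c(1+|u|^2)$. The energy estimate then bounds $u^k$ in $H^1(t_k,T_0;V^*)\cap L^2(t_k,T_0;V)$. By the Aubin–Lions lemma a subsequence converges a.e., and we can pass to the limit in the equations. The initial condition follows from $\|u^k(t)-u^k(t_k)\|_{V^*}\le c\sqrt t$. The existence theorem continues the limit beyond $T_0$. ∎

## 3. Uniqueness

In this section the constants may depend on the solutions under consideration. We begin with a weighted Caccioppoli inequality, of a type that goes back to [13].

**Lemma 3.1.** *Let $v$ be a component of a solution. Let $\psi\in\mathcal W$ satisfy $\psi(0)=0$ and $\langle\partial_t\psi,w\rangle=\int_\Omega(gw-F\cdot\nabla w)$ for all $w\in V$, where $g,|F|\in L^2(Q)$. Set $R:=|\nabla\psi|^2+|F|^2+|g\psi|$. Then, for $t\le T$ and $\eta\in(0,1)$,*
$$
\int_{Q_t}\psi^2|\nabla v|^2\le c\int_{Q_t}(R+\psi^2),\tag{3.1}
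$$
$$
\int_{Q_t}\psi^2|\nabla v|^2\le c\,\eta^2\int_{Q_t}R+c_\eta\int_0^t\|\psi(\tau)\|^2\,\frac{d\tau}{\tau}.\tag{3.2}
$$

*Proof.* Let $v=u_j$, let $\tilde v$ be smooth in $\overline\Omega\times(0,T]$, and assume that $h:=v-\tilde v$ satisfies $|h|\le\|v\|_\infty+1$. Mollification in time justifies the identity
$$
\begin{aligned}
\frac12\frac d{dt}\int_\Omega h^2\psi^2={}&-\int_\Omega\kappa_j\nabla v\cdot(\psi^2\nabla h+2h\psi\nabla\psi)+\int_\Omega(f_j-\partial_t\tilde v)h\psi^2\\
&-\int_\Omega F\cdot(2h\psi\nabla h+h^2\nabla\psi)+\int_\Omega gh^2\psi .
\end{aligned}
$$
We integrate in time and use the Young inequality and $\psi(0)=0$. This gives
$$
\int_{Q_t}\psi^2|\nabla v|^2\le c\|h\|_\infty^2\int_{Q_t}R+c\int_{Q_t}\psi^2\bigl(1+|\nabla\tilde v|^2+|\partial_t\tilde v|\bigr).
$$
The choice $\tilde v=0$ yields (3.1).

Next we apply the De Giorgi–Nash theorem [13, Ch. III], after flattening and even reflection near the boundary. It gives $\alpha>0$ such that, for small $\theta$, the oscillation of $v$ is at most $c\theta^\alpha$ on every cylinder of radius $\theta\sqrt t$ and height $\theta^2t$ located at time $t$. Patching values of $v$ with a partition of unity subordinate to such cylinders, we obtain $\tilde v$ with $|h|\le\eta$ and $|\nabla\tilde v|^2+|\partial_t\tilde v|\le c_\eta/t$. This yields (3.2). ∎

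**Proof of Theorem 2.3.** Let $u,\bar u$ be two solutions. Set $z:=u-\bar u$, $\varphi:=n-\bar n$ and
$$
E(t)^2:=\sup_{\tau\le t}\|z(\tau)\|^2+\int_{Q_t}|\nabla z|^2,\qquad I(t)^2:=\int_{Q_t}\varphi^2|\nabla\bar u|^2 .
$$
Both quantities are finite, and
$$
\partial_tz_j=\operatorname{div}\bigl(\kappa_j(n)\nabla z_j+(\kappa_j(n)-\kappa_j(\bar n))\nabla\bar u_j\bigr)+g_j,\qquad |g_j|\le c|z|,\quad\sum_jg_j=0.\tag{3.3}
$$

**First estimate.** Testing (3.3) by $z_j$ and using the Gronwall lemma, we get $E\le cI$. The sum of the equations (3.3) shows that $\varphi$ satisfies the assumptions of Lemma 3.1, with $g=0$ and $\int_{Q_t}R\le c(E^2+I^2)\le cI^2$. Hence (3.2), with $\eta$ small, gives
$$
E(t)^2\le c\int_0^t\|\varphi(\tau)\|^2\,\frac{d\tau}\tau .\tag{3.4}
$$

**Second estimate.** Write $\varphi=\chi+\psi$, where $\chi:=\sum_{j\in J}z_j$ and $\psi:=\sum_{j\notin J}z_j$. For $j\notin J$ the second flux in (3.3) vanishes, so that
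$$
\sup_{\tau\le t}\|z_j(\tau)\|^2+\int_{Q_t}|\nabla z_j|^2\le c\Bigl(\int_0^t\|g_j\|\Bigr)^2\le ct^2E(t)^2 .
$$
By (3.1), it follows that $\int_{Q_t}\psi^2|\nabla\bar u|^2\le ct^2E(t)^2$.

Let $\kappa$ be the common coefficient for $j\in J$. Then
$$
\partial_t\chi=\operatorname{div}(\kappa(n)\nabla\chi+G)+\sum_{j\in J}g_j,\qquad |G|\le c(|\chi|+|\psi|)|\nabla\bar u|.
$$
As in the scalar theory [2], we test by $\max\{-1,\min\{\chi/\delta,1\}\}$ with $\delta>0$. We obtain
$$
\|\chi(t)\|_{L^1}\le\delta|\Omega|+\frac c\delta\int_{Q_t\cap\{|\chi|<\delta\}}|G|^2+ctE(t)\le c\delta+\frac c\delta\,t^2E(t)^2+ctE(t).
$$
Optimizing in $\delta$ and adding the bound for $\psi$, we find
$$
\|\varphi(t)\|_{L^1}\le ctE(t).\tag{3.5}
$$

**Conclusion.** The Nash inequality gives $\|\varphi\|^2\le\rho\|\nabla\varphi\|^2+c\rho^{-d/2}\|\varphi\|_{L^1}^2$ for $0<\rho\le1$. We use it in (3.4) with $\rho=\eta\tau$. For $t\le1$, (3.5) then yields
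$$
E(t)^2\le\bigl(c\eta+c_\eta t^{2-d/2}\bigr)E(t)^2 .
$$
Since $d\le3$, we have $E(t)=0$ for small $t$. The argument can be restarted from any time at which the solutions agree. Hence $u=\bar u$. ∎

## 4. Nonuniqueness with constant mobilities

### 4.1. A family of linear operators

In this subsection functions are complex valued and defined on $\mathbb R$. We write $\mathcal S$ for the Schwartz class and set $X:=\{w:w'\in\mathcal S\}$ and $\mathbb C_+:=\{\operatorname{Re}\mu>0\}$.

Consider triples $(a,D,P)$, where $a\ge0$, the function $D\ge1/2$ is smooth with $D'$ of compact support, and $P\in C_c^\infty(\mathbb R)^4$. Define
$$
(\mathcal LW)_j:=\nu_j(DW_j'+P_jZ)'+ayW_j',\qquad Z:=\sum_jW_j .\tag{4.1}
$$
We call the triple *unstable* if $\mathcal LW=\lambda W$ for some nonreal $\lambda\in\mathbb C_+$ and some nonzero $W\in(H^1)^4$.

We need a simple case of the operator Rouché theorem [9].

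**Lemma 4.1.** *Let $\mathcal T_k,\mathcal T$ be holomorphic families of compact operators on $\mathbb C_+$, with $\mathcal T_k\to\mathcal T$ in norm, locally uniformly. Assume that $I-\mathcal T(\mu)$ is invertible for some $\mu$, but not for $\mu=\mu_0$. Then, for every neighborhood of $\mu_0$ and all large $k$, the operator $I-\mathcal T_k$ fails to be invertible at some point of that neighborhood.*

*Proof.* By the analytic Fredholm theorem, $I-\mathcal T$ is invertible on a small circle around $\mu_0$. Hence the inverses of $I-\mathcal T_k$ are uniformly bounded there. If they existed in the whole disc for infinitely many $k$, the maximum principle would bound them at $\mu_0$. Then $I-\mathcal T(\mu_0)$ would be invertible. ∎

**Lemma 4.2.** *(i) Instability persists under small changes of $a$ and uniformly small changes of $D$ and $P$.*

*(ii) If $\mu\in\mathbb C_+$, $W\in(H^1)^4$ and $(\mu-\mathcal L)W\in\mathcal S^4$, then $W\in\mathcal S^4$.*

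*(iii) If $\mu\in\mathbb C_+$ and $F$ is a polynomial in $\tau$ with coefficients in $X^4$, then $(\partial_\tau+\mu-\mathcal L)W=F$ has a solution of the same form.*

*Proof.* Consider first the scalar equation
$$
\mu w-\nu_j(Dw')'-ayw'=f\in H^{-1},\qquad \mu\in\mathbb C_+ .
$$
Let $\varrho$ be a real bounded Lipschitz function with $y\varrho'$ bounded. By a cutoff argument, every solution $w\in H^1$ satisfies
$$
\int\Bigl(\varrho\operatorname{Re}\mu+\frac a2(y\varrho)'\Bigr)|w|^2+\nu_j\int D\bigl(\varrho|w'|^2+\varrho'\operatorname{Re}(w'\bar w)\bigr)=\operatorname{Re}\langle f,\varrho\bar w\rangle .
$$
With $\varrho=1$ we get uniqueness and the bound $\|w\|_{H^1}\le c\|f\|_{H^{-1}}$, where $c$ depends only on $\nu_j$ and a lower bound for $\operatorname{Re}\mu$. The same bound holds for the Dirichlet problems on bounded intervals, which are solvable by the Lax–Milgram lemma. This gives existence.

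If $f\in\mathcal S$, take $\varrho=\min\{(A+|y|)^k,R\}$ with $A$ large, and let $R\to\infty$. Since $y\varrho'\ge0$ and $|\varrho'|\le k\varrho/A$, both $w$ and $w'$ are square integrable against every polynomial weight. The equation then gives $w\in\mathcal S$.

Let $G(\mu):(H^{-1})^4\to(H^1)^4$ be the resulting diagonal solution operator. It is holomorphic in $\mu$, by the resolvent identity. It is also strongly continuous in $(\mu,a,D)$: for $f\in\mathcal S^4$ one inserts $G(\mu)f\in\mathcal S^4$ in the perturbed equation, and the general case follows by density.

The operator $\mathcal BW:=(\nu_j(P_jZ)')_j$ is compact from $(H^1)^4$ to $(H^{-1})^4$. Thus $\mathcal T(\mu):=G(\mu)\mathcal B$ is compact and norm continuous in $(\mu,a,D,P)$. The equation $(\mu-\mathcal L)W=f$ is equivalent to $(I-\mathcal T(\mu))W=G(\mu)f$. For large real $\mu$, the energy identity shows that $\mu-\mathcal L$ is injective. Hence (i) follows from Lemma 4.1, and $(\mu-\mathcal L)^{-1}$ is meromorphic in $\mathbb C_+$.

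In (ii), $W$ is smooth because it solves a regular system of ordinary differential equations. So $\mathcal BW\in(C_c^\infty)^4$, and the scalar result applies.

For (iii), it suffices to treat $F=\tau^qf$, where $f$ is either constant near $\pm\infty$ or in $\mathcal S^4$. In the first case we subtract $g(\tau)f$, where $g$ is the polynomial solving $g'+\mu g=\tau^q$. Since $\mathcal Lf$ has compact support, this reduces the problem to the second case. There we take
$$
W:=\operatorname*{Res}_{z=\mu}\ q!\,e^{(z-\mu)\tau}(z-\mu)^{-q-1}(z-\mathcal L)^{-1}f .
$$
This is a polynomial solution with coefficients in $(H^1)^4$. They belong to $\mathcal S^4$ by (ii) and downward induction on the degree. ∎

### 4.2. An unstable self-similar solution

Given a law $\kappa$, a *profile* is a solution $U:\mathbb R\to\mathbb R^4$ of
$$
\nu_j(\kappa(N)U_j')'+\frac y2U_j'=0,\qquad N:=\sum_jU_j .\tag{4.2}
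$$
Thus $U(x/\sqrt t)$ solves the system on the line without reactions. Equivalently, for some $b\in\mathbb R^4$,
$$
DU_j'=b_je^{-S/\nu_j},\qquad D:=\kappa(N),\qquad S(y):=\int_0^y\frac{z\,dz}{2D(z)} .\tag{4.3}
$$
The linearization of (4.2) is the operator (4.1) of the triple $(1/2,D,P)$, where $P_j:=\kappa'(N)U_j'$.

**Proposition 4.3.** *Let the $\nu_j$ be not all equal and let $\varepsilon>0$. There are a smooth law $\kappa$, monotone in either prescribed direction, with $|\kappa-1|\le\varepsilon$ and $\kappa'$ of compact support, and a nonempty open set $\mathcal O\subset(0,\infty)^8$ with the following property. Every $(u^-,u^+)\in\mathcal O$ is the pair of limits at $\mp\infty$ of a profile whose triple is unstable and whose derivatives $U_j'$ never vanish.*

*Proof.* Choose indices $p,q$ with $\nu_p>\nu_q$. Set $b_p:=1$, $b_q:=-1$ and $b_j:=0$ otherwise.

**A model problem.** For a triple of the form $(0,1,b\Pi)$, the eigenvalue equation reads $W_j=b_j(\mu/\nu_j-\partial^2)^{-1}(\Pi Z)'$. It has a nonzero solution if and only if the equation
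$$
Z=K_\mu*(\Pi Z),\qquad K_\mu(\xi):=-\frac{\operatorname{sign}\xi}2\Bigl(e^{-|\xi|\sqrt{\mu/\nu_p}}-e^{-|\xi|\sqrt{\mu/\nu_q}}\Bigr),\tag{4.4}
$$
has a nonzero solution in $H^1$. The kernel is odd and continuous. Its Fourier transform decays cubically, so convolution with it maps $H^{-1}$ into $H^1$.

We first replace $\Pi$ by the measure $\Pi_0:=m(\delta_{-1}+\delta_1)$, with $m\in\mathbb R$. Then (4.4) reduces to
$$
Z(1)=mK_\mu(2)Z(-1),\qquad Z(-1)=-mK_\mu(2)Z(1).
$$
This system has a nonzero solution exactly when $1+m^2K_\mu(2)^2=0$. As $\mu\to\infty$ along the ray $\arg\mu=\pi/4$, we have
$$
K_\mu(2)=-\tfrac12e^{-2\sqrt{\mu/\nu_p}}\,(1+o(1)),
$$
which winds around the origin infinitely many times. So $K_{\mu_0}(2)$ is nonzero and purely imaginary for some $\mu_0$ on this ray. We take $m:=\pm1/|K_{\mu_0}(2)|$, with either sign.

Mollifications of $\Pi_0$ converge in $H^{-1}$. Since $H^1$ is an algebra, they also converge as multipliers from $H^1$ to $H^{-1}$. Lemma 4.1 therefore gives a smooth function $\Pi$ with the sign of $m$, supported in $\{1/2<|\xi|<2\}$, such that $(0,1,b\Pi)$ is unstable.

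**Construction of the law.** We prescribe $D$ first and recover $\kappa$ afterwards. Set $\gamma_0:=\frac14(\nu_q^{-1}-\nu_p^{-1})$ and, for small $\ell>0$,
$$
D(y):=1+\gamma_0\ell^2\int_0^{y/\ell}\xi^2\Pi(\xi)\,d\xi .
$$
Define $S$ and $U$ by the first and third formulas in (4.3), with $U(0)$ so large that all the limits $U_j(\pm\infty)$ are positive. For $y\neq0$ we have
$$
DN'=e^{-S/\nu_p}-e^{-S/\nu_q}>0 .
$$
Thus $N$ is strictly increasing, and $0$ is its only critical point. The function $D$ is constant near $0$ and near $\pm\infty$. Hence $\kappa:=D\circ N^{-1}$, extended by constants, is smooth and monotone, and $\kappa=1+O(\ell^2)$. By construction, $U$ is a profile for $\kappa$.

For $y=\ell\xi$ with $1/2\le|\xi|\le2$, we have
$$
D'=\gamma_0\ell\,\xi^2\Pi(\xi),\qquad DN'=\gamma_0\ell^2\xi^2(1+O(\ell^2)).
$$
Since $P_j=D'U_j'/N'$, it follows that $\ell P_j(\ell\xi)\to b_j\Pi(\xi)$ uniformly as $\ell\to0$. In the variable $\xi$, the operator $\ell^2\mathcal L$ corresponds to the triple
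$$
\bigl(\ell^2/2,\ D(\ell\,\cdot),\ \ell P(\ell\,\cdot)\bigr)\longrightarrow(0,1,b\Pi).
$$
By Lemma 4.2(i), the triple of $U$ is unstable for small $\ell$.

**Nondegeneracy.** We claim that, for small $\ell$, the conditions $\mathcal LW=0$ and $W(\pm\infty)=0$ imply $W=0$. Set $A:=\max_{|y|\le2\ell}|Z|$ and $F_j:=DW_j'+P_jZ$. Then
$$
(e^{S/\nu_j}F_j)'=e^{S/\nu_j}\frac{y}{2\nu_jD}\,P_jZ .
$$
The function $P_j$ is supported in $[-2\ell,2\ell]$ and is bounded in $L^1$ uniformly in $\ell$. Therefore $F_j=e^{-S/\nu_j}(F_j(0)+O(\ell A))$. The identity $\int_{\mathbb R}W_j'=0$ gives
$$
F_j(0)\int_{\mathbb R}\frac{e^{-S/\nu_j}}D=\int_{\mathbb R}\frac{P_jZ}D+O(\ell A).
$$
For $|y|\le2\ell$, the half-line $(-\infty,y)$ carries a fraction $1/2+O(\ell)$ of the integral on the left. For such $y$ we obtain
$$
W_j(y)=\frac12\int_{\mathbb R}\frac{P_jZ}D-\int_{-\infty}^y\frac{P_jZ}D+O(\ell A).
$$
We sum over $j$ and use $\sum_jP_j=D'$ and $\|D'\|_{L^1}=O(\ell^2)$. The result is $A\le c\ell A$. Hence $A=0$, then $F_j=0$, and finally $W=0$.

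**The open set.** Fix a small $\ell$ and the corresponding law, and let the parameters $(U(0),b)$ in (4.3) vary slightly. The profile varies continuously in the uniform norm, thanks to the Gaussian bound on $U'$. In particular, $N(y)$ stays outside the support of $\kappa'$ for $|y|\ge2\ell$, where (4.3) can be integrated explicitly.

So the map $(U(0),b)\mapsto(U(-\infty),U(+\infty))$ is smooth. Its differential is injective by the previous step, hence it is a local diffeomorphism. Nearby profiles are unstable by Lemma 4.2(i). We let $\mathcal O$ be the image of a small neighborhood from which the hyperplanes $\{b_j=0\}$ have been removed. ∎

### 4.3. Proof of Theorem 2.1

Let $U$ be a profile given by Proposition 4.3. Its components are monotone, hence bounded away from zero. Let $\mathcal LW=\lambda W$, with $\lambda\in\mathbb C_+$ nonreal and $0\neq W\in\mathcal S^4$. No component $W_j$ vanishes identically. Indeed, otherwise $P_jZ=0$, whence $\kappa'(N)Z=0$ and $W=G(\lambda)\mathcal BW=0$.

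**Formal expansion.** Let $B$ have center $x_0$ and radius $R$, and set
$$
\rho:=|x-x_0|-R,\qquad y:=\rho/\sqrt t,\qquad\tau:=\log t .
$$
For $u=\Phi(y,\tau)$, with $\Sigma\Phi:=\sum_j\Phi_j$, the equations multiplied by $t$ become
$$
\partial_\tau\Phi_j-\frac y2\Phi_j'-\nu_j\bigl(\kappa(\Sigma\Phi)\Phi_j'\bigr)'-\frac{(d-1)e^{\tau/2}}{R+e^{\tau/2}y}\,\nu_j\kappa(\Sigma\Phi)\Phi_j'-e^\tau f_j(\Phi)=0.\tag{4.5}
$$
Given $\omega\in\mathbb C$, put $\theta:=(e^{\tau/2},\omega e^{\lambda\tau},\bar\omega e^{\bar\lambda\tau})$. We look for a formal series
$$
\Phi=\sum_{\alpha\in\mathbb N^3}\theta^\alpha\Phi_\alpha,\qquad\Phi_0=U,\quad\Phi_{(0,1,0)}=W,\quad\Phi_{(0,0,1)}=\overline W,
$$
where each $\Phi_\alpha$ is a polynomial in $\tau$ with coefficients in $X^4$, independent of $\omega$.

For $\alpha\ne0$, the coefficient of $\theta^\alpha$ in (4.5) gives
$$
(\partial_\tau+\mu_\alpha-\mathcal L)\Phi_\alpha=F_\alpha,\qquad\mu_\alpha:=\alpha_1/2+\alpha_2\lambda+\alpha_3\bar\lambda\in\mathbb C_+,
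$$
where $F_\alpha$ involves only terms of lower degree. It vanishes for $\alpha=(0,1,0)$ and $\alpha=(0,0,1)$. In general it is a polynomial in $\tau$ with coefficients in $X^4$. Indeed, $X$ is an algebra containing all smooth functions of $U$, and powers of $y$ occur only multiplied by elements of $\mathcal S$.

Lemma 4.2(iii) now provides all the $\Phi_\alpha$ recursively. Since (4.5) is real, we can arrange that exchanging $\alpha_2$ and $\alpha_3$ conjugates $\Phi_\alpha$.

**Approximate solutions.** Let $\Phi^M$ be the real function obtained by keeping the terms with $|\alpha|<M$, where $M\geq2$. Set $\vartheta:=\frac12\min\{\frac12,\operatorname{Re}\lambda\}$, and fix a positive $\rho_0<\min\{R/2,\operatorname{dist}(B,\partial\Omega)\}$.

By Taylor's formula, for $|\rho|\le\rho_0$ and small $t$, the residual of $\Phi^M$ in (4.5) is bounded by $c|\theta|^M$ times a power of $|\tau|$. It is therefore $O(t^{\vartheta M})$. For $\pm\rho\ge\rho_0/2$, the difference $\Phi^M-\Phi^M(\pm\infty,\tau)$ and its derivatives vanish to infinite order as $t\to0$. In particular, the spatially constant functions $\Phi^M(\pm\infty,\tau)$ satisfy the same residual bound.

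We join $\Phi^M$ to these two functions by a fixed cutoff in $\rho_0/2\le|\rho|\le\rho_0$. We obtain a function $v^\omega$ that is smooth for $t>0$ and constant in space near $\partial\Omega$. It solves the equations up to an error $O(t^{\vartheta M-1})$, and $v^\omega(t)\to u_0$ in $H^4$ as $t\to0$. For $t\le t_*(\omega,M)$ we have
$$
0\le v_j^\omega\le\|U\|_\infty+1,\qquad t|\nabla v^\omega|^2\le\|U'\|_\infty^2+1 .\tag{4.6}
$$

**Exact solutions.** Let $t_k\downarrow0$, and let $u^k$ be a solution starting from $v^\omega(t_k)$ at time $t_k$. We test the equation for $z:=u^k-v^\omega$ by $z$, and use (4.6) and the bound in Lemma 2.6. For small $t$ we get
$$
\frac d{dt}\|z\|^2\le\frac\Lambda t\|z\|^2+c_{\omega,M}\,t^{2\vartheta M-1},\qquad z(t_k)=0,
$$
where $\Lambda$ does not depend on $k$, $\omega$ or $M$.

Fix $M$ with $2\vartheta M>\Lambda$ and $\vartheta M>\operatorname{Re}\lambda+1$. Multiplying by $t^{-\Lambda}$ and integrating, we find $\|z(t)\|\le c_\omega t^{\vartheta M}$. By Lemma 2.6 there is a solution $u^\omega$ of (1.1) such that
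$$
\|u^\omega(t)-v^\omega(t)\|\le c_\omega t^{\vartheta M}\quad\text{for small }t.\tag{4.7}
$$

**The solutions are distinct.** Let $\omega\ne\omega'$. Uniformly for bounded $y$,
$$
v_j^\omega-v_j^{\omega'}=2\operatorname{Re}\bigl((\omega-\omega')t^\lambda W_j(y)\bigr)+o(t^{\operatorname{Re}\lambda}).
$$
Since $\lambda$ is not real, $(\omega-\omega')t^\lambda$ takes any prescribed argument along a sequence $t\to0$. Since $W_j\not\equiv0$, along a suitable sequence the difference exceeds $c\,t^{\operatorname{Re}\lambda}$ on a shell of thickness $c\sqrt t$, with $c>0$. Its norm in $H$ is then at least $c\,t^{\operatorname{Re}\lambda+1/4}$. This dominates the errors (4.7), and the theorem follows. ∎

## 5. Nonuniqueness with prescribed laws

We now prove Theorem 2.2. We build a cycle of four phases that transfers one of two possible values of a component from the unit scale to a larger one. Rescaled copies of the cycle then accumulate at $t=0$.

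### 5.1. The data

The reactions enter only as bounded sources, so we may relabel the components. Choose $n_1,n_2,h>0$ such that $k_j'\ne0$ on $[n_j,n_j+6h]$ for $j=1,2$. Let $K_j$ be a primitive of $k_j$.

We may assume that $0\in\Omega$. We take $u_0=a^\pm$ for $\pm x_1>0$, where
$$
\{a_1^-,a_1^+\}=\{a_2^-,a_2^+\}=\{h,2h\},\qquad a_3^-=n_1,\quad a_3^+=n_2,\qquad a_4^\pm=h,
$$
and $a_1^+-a_1^-$ has the sign of $k_1'(n_1)$.

Let $Y(g)$ be the value at time $1$ of the solution of
$$
y'=K_2(3h-y+g)-K_2(y+g),\qquad y(0)=a_2^+ .\tag{5.1}
$$
This solution moves towards $3h/2$ without reaching it. Set
$$
m^\pm:=Y(a_1^\pm+n_2+h)\in[h,2h],\qquad v(m):=\frac1h\int_h^{2h}k_1(\xi+m+n_1+h)\,d\xi .
$$
In the relevant range the right-hand side of (5.1) is strictly monotone in $g$, so $m^+\neq m^-$. The function $v$ is strictly monotone near $[h,2h]$. Exchanging $a_2^+$ and $a_2^-$ replaces $Y$ by $3h-Y$. We can therefore order $a_2^\pm$ so that $v(m^+)>v(m^-)$.

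Fix $v_*>0$ and a small $\epsilon\in(0,h/4)$ such that
$$
\pm(v(m)-v_*)>0\quad\text{on }I^\pm:=[m^\pm-\epsilon,m^\pm+\epsilon].\tag{5.2}
$$
In particular $I^+\cap I^-=\emptyset$. We use the balls $B_R$ centered at $0$ and the sets
$$
C_R^\pm:=\{x\in B_R:\pm x_1>|x|/2\},\qquad A(R,R'):=C_{R'}^+\setminus\overline{B_R}.
$$

### 5.2. Phases with a large contrast

Let $L\ge3$ and $\delta\in(0,1)$. A *phase* lasts one unit of time. For each component it is described by a Lipschitz domain $G\subset B_L$, an open set $G_0\subset G$ and a bounded function $a$ on $G_0$. Outside each neighborhood of the origin, $a$ is bounded below by a positive constant. The mobility is
$$
\nu_j=\delta\ \text{ outside }G,\qquad\nu_j=a+\delta\ \text{ in }G_0,\qquad\nu_j=1/\delta\ \text{ in }G_\infty:=G\setminus\overline{G_0}.
$$
If $G_0=\emptyset$, we say that $u_j$ is *mixed* on $G$. A component that is not mentioned has $\nu_j\equiv\delta$.

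Fix $M:=n_1+n_2+2h+1$. As $\delta\to0$, consider local weak solutions $u^\delta$ in $B_{2L}$ with $0\le u_j^\delta\le M$ and with sources bounded by $\delta$. Along subsequences the following facts hold.

**(a) Freezing.** Suppose that $\nu_j=\delta$ in an open set $O$ during a bounded time interval. If $u_j^\delta\to w$ in $L^2(O)$ at the beginning of the interval, then this convergence holds uniformly on the interval.

To see this, test by $\chi^2(u_j^\delta-\tilde w)$, where $\chi\in C_c^\infty(O)$ and $\tilde w$ is smooth. The quantity $\int\chi^2(u_j^\delta-\tilde w)^2$ increases by at most $c_{\chi,\tilde w}\delta$. Then let $\tilde w\to w$ and $\chi\to1$.

**(b) The limit equation.** Suppose that the sum of the other three components converges to a constant $g$ in $L^2(G_0)$ throughout the phase. Then the weak limit $w$ of $u_j^\delta$ has zero gradient in $G_\infty$, and $\sqrt a\,\nabla w$ is square integrable over $G_0$ and the phase. Moreover,
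$$
\frac d{dt}\int_Gw\varphi=-\int_{G_0}a\nabla K_j(w+g)\cdot\nabla\varphi\tag{5.3}
$$
for every Lipschitz function $\varphi$ with $\nabla\varphi=0$ in $G_\infty$. The integrals $\int_Gu_j^\delta\varphi$ converge at every time.

Indeed, the energy estimate with a cutoff equal to $1$ near $\overline{B_L}$ bounds $\sqrt{\nu_j}\,\nabla u_j^\delta$ locally in $L^2$. Hence the gradient tends to zero in $G_\infty$, and the flux tends to zero outside $G$. In $G_0$, the Aubin–Lions lemma gives convergence a.e. We extend $\varphi$ with support in a neighborhood of $\overline G$, pass to the limit, and then shrink the neighborhood. The energy bound also shows that the traces of $w$ match on the interfaces between $G_0$ and $G_\infty$.

**(c) Mixing.** If $u_j$ is mixed on $G$, then at the end of the phase it converges in $L^2(G)$ to the limit $\bar w$ of its initial means over $G$.

Convergence in $L^2$ of space and time follows from the Poincaré inequality and from (5.3) with $\varphi=1$. If $\chi$ is a cutoff equal to $1$ on $\overline G$, then $\int\chi^2(u_j^\delta-\bar w)^2$ increases by at most $c_\chi\delta$ between any two times. Shrinking the support of $\chi$ gives convergence at the final time.

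### 5.3. The cycle

Let $\Theta$ be large and set $\rho:=e^{-dv_*\Theta}$. The cycle occupies the time interval $(0,4)$ and consists of the following phases.

1. Mix $u_2$ on $C_1^+$, and mix $u_1,u_3,u_4$ on $B_1\cup C_L^-$.
2. For $u_1$, take $G=C_L^+$, $G_0=C_1^+$ and $a=\Theta|x|^2$.
3. Mix $u_1$ on $A(\rho,2\rho)$, and mix $u_3$ on $C_L^+$.
4. For $u_2$, take $G=C_L^+\cup B_\rho\cup C_L^-$, $G_0=A(\rho,2\rho)$ and $a=\rho L^d|x|^{1-d}/d$.

**Lemma 5.1.** *There exist $L,\Theta,\delta$ with the following property. Let $t'\in[0,1]$, and let $u$ be a local weak solution in $B_{2L}\times(-t',4)$, with $0\le u_j\le M$ and with sources bounded by $\delta$. Assume that, outside $B_1$, we have $u(-t')=u_0$ and $\nu_j=\delta$ for $t<0$. If the mean of $u_2(0)$ over $C_1^+$ belongs to $I^\pm$, then so does the mean of $u_2(4)$ over $C_L^+$.*

*Proof.* We choose $L$ and $\Theta$ so that, for any sequence of such solutions with $\delta\to0$, every limit of the final means lies within $\epsilon/2$ of $m^\pm$. The lemma then follows by contradiction.

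Let $\eta>0$ be small. We take $L$ so large that all the errors $O(L^{-d})$ below are at most $\eta$. They are uniform in $\Theta$. By (a), outside $B_1$ each component keeps its initial value, in the limit, wherever it has not yet been acted upon.

**First phase.** By (c), at the end of this phase the four limits are constant on $C_1^+$. There $u_2=m\in I^\pm$, and $u_j=a_j^-+O(L^{-d})$ for $j\ne2$.

**Second phase.** Assume that $k_1'(n_1)>0$, so that $a_1^-=h$ and $a_1^+=2h$. The other case follows by applying the same argument to $3h-u_1$. We measure time from the beginning of the phase.

By (b), the limit $w$ of $u_1^\delta$ solves
$$
\partial_tw=\Theta\operatorname{div}\bigl(|x|^2\nabla K(w)\bigr)\quad\text{in }C_1^+,\qquad K:=K_1(\cdot+g),\tag{5.4}
$$
where $|g-(m+n_1+h)|\le2\eta$. Its flux vanishes on the lateral boundary, and its initial value is within $\eta$ of $h$. On $|x|=1$ it equals its value in $A(1,L)$, which is $2h+O(L^{-d})$ by conservation of mass.

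For radial functions, in the variable $\xi=-\log|x|$, equation (5.4) is the viscous conservation law
$$
\partial_tw=\Theta\bigl(K(w)_{\xi\xi}-d\,K(w)_\xi\bigr).
$$
The function $K$ is strictly convex near $[h,2h]$. For $p<q$ in this range, let $\varsigma:=(K(q)-K(p))/(q-p)$. The equation
$$
K(\Psi)'=d\,\bigl[K(\Psi)-K(p)-\varsigma(\Psi-p)\bigr]
$$
has a solution that decreases from $q$ at $-\infty$ to $p$ at $+\infty$. Then $\Psi(\xi-d\varsigma\Theta t)$ solves (5.4).

We use two such waves:

- an upper one, with $(p,q)=(h+\eta,\,2h+2\eta)$ and $\Psi(0)=2h+\eta$;
- a lower one, with $(p,q)=(h-2\eta,\,2h-\eta)$ and $\Psi(0)=h-\eta$.

They enclose $w$ at the initial time and on $|x|=1$. Therefore they enclose it everywhere. This follows by testing the difference of the equations by $\min\{(\pm(w-\Psi))^+/\epsilon',1\}$ and letting $\epsilon'\to0$, since $k_1$ is locally Lipschitz. The vertex is removed by cutoffs, whose gradients remain bounded after multiplication by $|x|$.

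Both waves have $\varsigma=v(m)+O(\eta)$. By (5.2), for small $\eta$ the numbers $\pm(\varsigma-v_*)$ are bounded below by a positive constant. On $A(\rho,2\rho)$ we have $|\xi-dv_*\Theta|\le\log2$. Thus, at $t=1$, the arguments of the waves tend to $\mp\infty$ as $\Theta\to\infty$. For large $\Theta$, uniformly in the compact range of $g$, we conclude that
$$
|w(1)-a_1^\pm|\le3\eta\quad\text{in }A(\rho,2\rho).
$$

**Third phase.** By (a) and (c), at the end of this phase $u_1^\delta+u_3^\delta+u_4^\delta$ converges strongly on $A(\rho,2\rho)$ to a constant $g$ with
$$
|g-(a_1^\pm+n_2+h)|\le5\eta .
$$

**Fourth phase.** Let $w$ now be the limit of $u_2^\delta$. Denote by $w^-(t)$ and $w^+(t)$ its values on $B_\rho\cup C_L^-$ and on $A(2\rho,L)$, respectively. Let $\varphi$ equal $0$ on the first set, $1$ on the second, and $|x|/\rho-1$ on $G_0$. Set
$$
y(t):=|C_L^+|^{-1}\int_Gw\varphi .
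$$
By the choice of $a$, equation (5.3) in polar coordinates gives
$$
y'=K_2(w^-+g)-K_2(w^++g).
$$
Conservation of mass and the bound $0\le w\le M$ give
$$
y(0)=a_2^++O(L^{-d}),\qquad w^+=y+O(L^{-d}),\qquad w^-=3h-y+O(L^{-d}).
$$
Comparing with (5.1) by the Gronwall lemma, we find that the final mean over $C_L^+$ is within $c\eta$ of $m^\pm$. Here $c$ does not depend on $\eta$, $L$ or $\Theta$. It suffices to have chosen $\eta$ with $c\eta\le\epsilon/2$. ∎

### 5.4. Proof of Theorem 2.2

Fix the parameters of Lemma 5.1, and denote the mobilities of the cycle by $\hat\nu_j$. Set
$$
r_k:=L^{-k},\qquad t_k:=\frac{4r_k^2}{L^2-1},
$$
so that $t_{k-1}=t_k+4r_k^2$. Define
$$
\nu_j(x,t):=\hat\nu_j\Bigl(\frac x{r_k},\frac{t-t_k}{r_k^2}\Bigr)\quad\text{for }t_k<t<t_{k-1},\ k\ge1,
$$
and $\nu_j:=1$ for $t>t_0$. These functions lie between two positive constants. Before time $t_k$, they equal $\delta$ outside $B_{r_k}$.

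For large $l$, let $u^{l,\pm}$ be a solution starting at time $t_l$ from the datum $u_0$, modified by setting $u_2=m^\pm$ in $B_{r_l}$. By Lemma 2.6, its components are bounded by $M$ up to a time independent of $l$.

After rescaling by $r_k$, the reaction terms are $O(r_k^2)$. Hence there is $k_0$, independent of $l$, such that Lemma 5.1 applies to every cycle with $k_0<k\le l$. By downward induction,
$$
\frac1{|C^+_{r_k}|}\int_{C^+_{r_k}}u_2^{l,\pm}(t_k)\in I^\pm\qquad\text{for }k_0\le k\le l .
$$
The starting values converge to $u_0$ in $H^4$ as $l\to\infty$. Lemma 2.6 therefore yields two solutions $u^\pm$ of (1.1) that satisfy these inclusions for all $k\ge k_0$. They are different, because $I^+\cap I^-=\emptyset$. ∎
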